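# Single-Timescale Critics Need Not Converge: Tight Finite-Time Bounds for Decentralized Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Li (2023) state two guarantees for decentralized single-timescale Actor-Critic (AC) after $K$ samples. The averaged squared policy gradient is $\tilde O(K^{-1/2})$ up to an error floor, and the averaged squared critic error is $\tilde O(K^{-1/2})$ with no floor. We show that the second guarantee is false, and we determine what can replace it.

On a tabular problem with three states, the critic error stays above a positive constant for every fixed ratio of step sizes. We then find the sample complexity of the two-part guarantee over all deterministic step-size schedules. It is $\Theta(\epsilon^{-5/2})$ when the actor's step sizes are nonincreasing, and $\Theta(\epsilon^{-7/3})$ when they are unrestricted. If the actor is to keep the rate $K^{-1/2}$, the best critic rate is exactly $K^{-1/3}$. The bounds hold under Markovian sampling, match without logarithmic factors, and also apply to a single agent.

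## 1 Introduction

In fully decentralized multi-agent reinforcement learning (Zhang et al., 2018), agents with private rewards maximize their mean return by exchanging parameters over a network. In an AC method, each agent improves its policy while a critic estimates the value of the current joint policy. A finite-time analysis therefore has two errors to control: the policy gradient, and the distance between the critic and its moving target.

**Related works and motivations.** For single-agent average-reward AC, Wu et al. (2020) took actor and critic step sizes of orders $k^{-3/5}$ and $k^{-2/5}$. They bounded both errors by $\epsilon$ after $\tilde O(\epsilon^{-5/2})$ samples. Their actor bound has an approximation floor, and their critic bound has none. Zeng et al. (2022) obtained the exponent $5/2$ for a decentralized two-timescale method. Double-loop methods reach $\tilde O(\epsilon^{-2})$ by re-evaluating the policy before each batched actor step (Chen et al., 2022).

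Single-timescale analyses reach $\tilde O(\epsilon^{-2})$ with proportional step sizes. Chen et al. (2021) bound the actor error. Olshevsky and Gharesifard (2023) and Chen and Zhao (2023) also bound the critic error, but only up to an approximation floor. Luo and Li (2023, Theorem 1) state the strongest combination: the exponent $2$, together with a critic bound that has no floor. This raises the following question.

*How many samples does single-loop AC need, with the best possible step sizes, to make both errors small without a floor in the critic bound?*

**Main contributions.**

- We give a counterexample to the critic bound of Luo and Li. It is tabular, its optimal critic is real analytic, and it defeats every fixed step-size ratio (Theorem 1).
- We prove that the exponent $5/2$ is optimal for this guarantee among all schedules with nonincreasing actor steps (Theorem 2).
- We show that a non-monotone schedule improves the exponent to $7/3$, and that no deterministic schedule does better. We obtain the exact trade-off whenever the actor's tolerance is at most the critic's (Theorem 2).

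**Discussion on the closest works.** Nota and Thomas (2020) showed that the usual on-policy update for discounted problems is not a gradient field. Our counterexample exploits this fact. The balance between noise and lag in tracking is classical in adaptive filtering (Widrow et al., 1976; Benveniste et al., 1990). One of our instances places noise in a fresh coordinate at each step, an idea from the lower bounds for SGD of Drori and Shamir (2020). Our upper bound uses the Poisson equation (Benveniste et al., 1990) and the summation identity behind iterate averaging (Polyak and Juditsky, 1992).

Lower bounds are known for linear and for non-expansive two-timescale iterations (Kaledin et al., 2020; Sarkar and Aggarwal, 2026), for gradient descent-ascent (Ha, 2026), and for black-box policy gradients (Paczolay et al., 2026). To our knowledge, none of them covers the joint actor and critic guarantee studied here.

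## 2 Preliminary

### 2.1 Markov decision process

There are $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, a transition kernel $\mathcal P$ and a discount factor $\gamma\in(0,1)$. Agent $i$ receives $r^i(s,a)$, and $\bar r$ is the mean of these rewards. The joint policy is $\pi_\theta=\prod_i\pi_{\theta^i}$, with score $\psi_\theta=\nabla\log\pi_\theta=(\psi^1_\theta,\dots,\psi^N_\theta)$.

Let $V_\theta$ be the discounted value function of $\bar r$, and let $J(\theta)=\mathbb E_{s\sim\mu_0}V_\theta(s)$. The state chain has transition matrix $P_\theta$, stationary law $\mu_\theta$, and normalized discounted visitation law $d_\theta$. For a transition $\xi=(s,a,s')$, the symbol $\mathbb E_\theta$ denotes expectation over $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$.

### 2.2 Policy gradient and optimal critic

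The policy gradient theorem (Sutton et al., 2000) gives
$$(1-\gamma)\nabla J(\theta)=\mathbb E_{s\sim d_\theta,\,a,\,s'}\big[(\bar r(s,a)+\gamma V_\theta(s')-V_\theta(s))\,\psi_\theta(s,a)\big].\tag{1}$$

Values are approximated by $\phi(s)^\top\omega$, and mean rewards by $\varphi(s,a)^\top\lambda$. Write $z=(\omega,\lambda)$ and
$$M(\xi)=\operatorname{diag}\big(\phi(s)(\phi(s)-\gamma\phi(s'))^\top,\ \varphi(s,a)\varphi(s,a)^\top\big),\qquad \mathbf b(\xi)=\bar r(s,a)\,(\phi(s),\varphi(s,a)).$$
With $M_\theta=\mathbb E_\theta M(\xi)$, the optimal critic and reward estimator are
$$z^*(\theta)=(\omega^*(\theta),\lambda^*(\theta))=M_\theta^{-1}\,\mathbb E_\theta\mathbf b(\xi).$$

The actor's floor consists of an approximation error and a sampling error:
$$\varepsilon_{app}=\sup_\theta\mathbb E_\theta\big[(V_\theta-\phi^\top\omega^*(\theta))^2+(\bar r-\varphi^\top\lambda^*(\theta))^2\big],\qquad \varepsilon_{sp}=\sup_\theta d_{TV}(\mu_\theta,d_\theta)^2 .$$
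Luo and Li state their floor through worst-case surrogates for these two quantities. Neither appears in their critic bound.

## 3 Algorithms

### 3.1 Decentralized Actor-Critic

We study Algorithm 1 of Luo and Li with general step sizes. All agents start from a common $z_0$. Iteration $k=0,\dots,K-1$ proceeds as follows.

1. Draw $a_k\sim\pi_{\theta_k}(\cdot|s_k)$ and $s_{k+1}\sim\mathcal P(\cdot|s_k,a_k)$. Abbreviate $\phi_k=\phi(s_k)$, $\varphi_k=\varphi(s_k,a_k)$ and $r^i_k=r^i(s_k,a_k)$.
2. Set $\tilde z^i_k=\sum_jW^{ij}z^j_k$ if $K_c$ divides $k$, and $\tilde z_k^i=z_k^i$ otherwise.
3. Each agent updates
$$\begin{aligned}
\omega^i_{k+1}&=\Pi_R\big(\tilde\omega^i_k+\beta_k\,(r^i_k+(\gamma\phi_{k+1}-\phi_k)^\top\omega^i_k)\,\phi_k\big),\\
\lambda^i_{k+1}&=\Pi_R\big(\tilde\lambda^i_k+\eta_k\,(r^i_k-\varphi_k^\top\lambda^i_k)\,\varphi_k\big),\\
\theta^i_{k+1}&=\theta^i_k+\alpha_k\big(\varphi_k^\top\lambda^i_{k+1}+(\gamma\phi_{k+1}-\phi_k)^\top\omega^i_{k+1}\big)\,\psi^i_{\theta_k}(s_k,a_k).
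\end{aligned}$$

Here $\Pi_R$ projects onto the ball of radius $R$. A *schedule* is a deterministic sequence $(\alpha_k,\beta_k,\eta_k)_{k<K}$ with entries in $[0,1]$. The two errors are
$$\mathcal E^c_K=\frac1K\sum_{k<K}\sum_{i=1}^N\mathbb E\|\omega^i_k-\omega^*(\theta_k)\|^2,\qquad \mathcal E^a_K=\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2 .$$

### 3.2 Step sizes with rest phases

Our upper bounds use one family of schedules. Given $\alpha>0$, put $\beta=\alpha^{2/3}$ and $n=\lceil\tau/\alpha\rceil$, where $\tau$ is a small constant. Run $T$ cycles, each consisting of two phases:

- an *active phase* of $n$ iterations with step sizes $(\alpha,\beta,\beta)$;
- a *rest phase* of $n'\ge0$ iterations with step sizes $(0,\alpha,\alpha)$.

Thus $K=T(n+n')$. When $n'=0$, the step sizes are constant.

## 4 Main results

### 4.1 Assumptions

We use the five assumptions of Luo and Li.

1. **Boundedness.** $|r^i|\le r_{\max}$, $\|\phi\|\le1$ and $\|\varphi\|\le1$.
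2. **Exploration.** $z^\top M_\theta z\ge\Lambda\|z\|^2$ for all $\theta$ and $z$, where $\Lambda>0$.
3. **Policy regularity.** $\|\psi_\theta\|\le C_\psi$, and $\psi_\theta$ is $L_\psi$-Lipschitz in $\theta$.
4. **Mixing.** $d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le\kappa\rho^t$ for all $s,t,\theta$, where $\rho\in(0,1)$.
5. **Network.** $W$ is nonnegative and doubly stochastic, with second singular value $\nu<1$.

We take $R=2r_{\max}/\Lambda$. In all our examples the projection is inactive, both for this radius and for the smaller one used by Luo and Li.

Fix $N,W,K_c,\gamma$ and the constants above. We require $r_{\max}\ge1$, $\kappa\ge1$, $\Lambda\le(1-\gamma)/36$, and $C_\psi,L_\psi$ larger than an absolute constant. Let $\mathcal M$ be the class of all instances satisfying the assumptions, where an instance includes its initial point.

Throughout, $c$, $C$ and $O(\cdot)$ depend only on these fixed constants. They do not depend on $|\mathcal S|$, $|\mathcal A|$ or any dimension.

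### 4.2 Counterexample for single-timescale step sizes

**Theorem 1.** *There is an instance in $\mathcal M$ with three states, three joint actions, a scalar policy parameter and tabular features, for which the following holds. Let $\Gamma$ be any constant. Consider schedules, possibly depending on $K$, such that*
$$\beta_k\le\Gamma\alpha_k,\qquad \sum_{k<K}\alpha_k\to\infty,\qquad \sum_{k<K}\alpha_k^2=o\Big(\sum_{k<K}\alpha_k\Big).$$
*Then every agent $i$ satisfies*
$$\liminf_{K\to\infty}\frac{\sum_{k<K}\alpha_k\,\mathbb E\|\omega^i_k-\omega^*(\theta_k)\|^2}{\sum_{k<K}\alpha_k}\ \ge\ \frac{c}{(1+\Gamma)^2}.$$

Luo and Li use $\alpha_k=\bar\alpha/\sqrt K$ and a proportional $\beta_k$. For this choice Theorem 1 gives $\liminf\mathcal E^c_K>0$, whereas their Theorem 1 asserts $\mathcal E_K^c=O(\log^2K/\sqrt K)$. Their appendix derives only the actor inequality, which our example does not contradict.

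The example has $\varepsilon_{app}=0$, and its critic starts at the optimum. Remark 1 in Appendix B gives a version in which the actor samples from $d_\theta$ and the same effect is caused by approximation error.

### 4.3 Sample complexity for general step sizes

We first state what the schedules of Section 3.2 achieve.

**Proposition 1.** *There are constants $\tau,\alpha_0,C_*>0$ such that the following holds. If $\alpha\le\alpha_0$, $T\ge\alpha^{-1/3}$ and $K_c\le\alpha^{-1/6}$, then on every instance in $\mathcal M$,*
$$\mathcal E^a_K\le C_*\Big(\frac1T+\alpha+\varepsilon_{app}+\varepsilon_{sp}\Big),\qquad \mathcal E^c_K\le C_*\Big(\alpha+\frac{\alpha^{-1/3}}{n+n'}\Big).$$

Call a schedule *$(\epsilon_a,\epsilon_c)$-accurate* if, on every instance in $\mathcal M$,
$$\mathcal E^c_K\le\epsilon_c\qquad\text{and}\qquad\mathcal E^a_K\le\epsilon_a+C_*(\varepsilon_{app}+\varepsilon_{sp}).$$
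Let $K_{\rm any}$ be the least length of an accurate schedule. Let $K_{\rm mon}$ be the least length of an accurate schedule with $\alpha_0\ge\alpha_1\ge\cdots$ and arbitrary $\beta_k,\eta_k$.

**Theorem 2.** *For all sufficiently small $\epsilon_c$ and all $0<\epsilon_a\le\epsilon_c$,*
$$K_{\rm mon}=\Theta\big(\epsilon_a^{-2}+\epsilon_a^{-1}\epsilon_c^{-3/2}\big),\qquad K_{\rm any}=\Theta\big(\epsilon_a^{-2}+\epsilon_a^{-4/3}\epsilon_c^{-1}\big).$$
*The lower bounds hold for every $K_c$, and with any constant in place of $C_*$.*

Taking $\epsilon_a=\epsilon_c=\epsilon$ gives the following complexities.

| Step sizes | Samples for both errors to reach $\epsilon$ |
|---|---|
| Single-timescale, as in Theorem 1 | Not attainable for small $\epsilon$ |
| Nonincreasing actor steps | $\Theta(\epsilon^{-5/2})$ |
| Unrestricted | $\Theta(\epsilon^{-7/3})$ |

Taking $\epsilon_a=\Theta(K^{-1/2})$ gives the best critic rate $\Theta(K^{-1/3})$ in both classes. It is attained by constant step sizes $\alpha\asymp K^{-1/2}$ and $\beta\asymp K^{-1/3}$.

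**Remarks on scope.** The lower bounds concern this algorithm with schedules fixed before the run. They do not cover adaptive step sizes or other critics.

The bound $\epsilon_a^{-1}\epsilon_c^{-3/2}$ uses only instances with at most three states, at most three actions and a scalar policy parameter. The other lower bounds also use an instance whose size grows with $K$.

The gain from rest phases is a gain in the time average $\mathcal E^c_K$. During active phases our bound on the critic error is $O(\epsilon_a^{2/3})$.

### 4.4 Proof sketch

In the counterexample, the policy plays rock–paper–scissors against its own previous move. The mean actor update is a nonzero constant, so the optimal critic travels around a circle forever. With constant step sizes, the critic lags by order $\alpha/\beta$, while sampling noise costs order $\beta$ in squared error. The total is at least of order $\alpha^{2/3}$. The next lemma extends this calculation to every schedule.

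**Lemma 1 (budget imposed by the critic).** *If $\mathcal E_K^c\le\epsilon_c$ on all of $\mathcal M$, then for every $h\in(0,1]$,*
$$\sum_{k<K}\min\{\alpha_k,h^3\}\le Ch\,(K\epsilon_c+1).$$

The actor, in turn, needs a large total amount of small steps.

**Lemma 2 (demand imposed by the actor).** *Let $\epsilon_a$ be sufficiently small. Suppose that $\mathcal E^a_K\le\epsilon_a$ on all instances with $\varepsilon_{app}=\varepsilon_{sp}=0$.*

*(a) We have $\sum_{k<K}\min\{\alpha_k,\epsilon_a\}\ge c/\epsilon_a$.*

*(b) If also $\sum_k\alpha_k^2\le c\,\epsilon_a^{-2}$ and $\log K\le c/\epsilon_a$, then $\sum_{k\ge\lfloor K/2\rfloor}\alpha_k\ge c/\epsilon_a$.*

For part (a), a block of policy coordinates records the noise of recent steps. When this noise is large, barriers appear in the objective and stop the actor. Combining part (a) with Lemma 1 at $h=\epsilon_a^{1/3}$ gives the exponent $7/3$. Part (b) uses an objective that becomes steep halfway through the run, and gives $5/2$.

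For the upper bound, the difficulty is that the squared critic error $\alpha^{2/3}$ in an active phase exceeds the actor's tolerance $\alpha$. We show that the *sum* of the critic errors over the phase is small enough.

## 5 Conclusion and future direction

A floor-free critic bound is incompatible with single-timescale step sizes, however smooth the optimal critic is. Requiring such a bound raises the sample complexity of the algorithm to $\Theta(\epsilon^{-5/2})$ for monotone schedules and $\Theta(\epsilon^{-7/3})$ in general. The corresponding complexity for adaptive step sizes, and for critics that extrapolate the motion of their target, is not settled here.

## Appendix A. Auxiliary lemmas

Let $\mathcal F_k$ be the history before $a_k$ is drawn. Let $\mathcal Z$ be the product of the two projection balls. Write $w=(\theta,z)$ with $z\in\mathcal Z$.

**Lemma 3.** *The maps $M_\theta$, $M_\theta^{-1}$, $z^*(\theta)$ and $\nabla J(\theta)$ are bounded and Lipschitz in $\theta$. If $H(\xi,w)$ is bounded and Lipschitz in $w$, then so is $\mathbb E_\theta H(\xi,w)$.*

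*If moreover $\mathbb E_\theta H(\xi,w)=0$ for all $w$, then every adapted sequence $w_k=(\theta_k,z_k)$ satisfies*
$$H(\xi_k,w_k)=\zeta_k+u_k-u_{k+1}+O(\|w_{k+1}-w_k\|).\tag{2}$$
*Here $u_k$ is bounded and $\mathcal F_k$-measurable, and $\zeta_k$ is a bounded martingale difference.*

*Proof.* Since $\sum_a\|\nabla\pi_\theta(a|s)\|\le C_\psi$, the policy is Lipschitz in $\ell_1$. Hence $P_\theta$ is Lipschitz in the maximum row-sum norm. In that norm, Assumption 4 bounds
$$Z_\theta=(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}=\sum_{t\ge0}(P_\theta-\mathbf 1\mu_\theta^\top)^t.$$
The identity $\mu_{\theta'}^\top-\mu_\theta^\top=\mu_{\theta'}^\top(P_{\theta'}-P_\theta)Z_\theta$ shows that $\mu_\theta$ is Lipschitz in $\ell_1$. This proves the claims about $\mathbb E_\theta H$ and $M_\theta$.

Uniformly bounded inverses of a Lipschitz matrix family are Lipschitz. This applies to $Z_\theta$, $M_\theta^{-1}$ and $(I-\gamma P_\theta)^{-1}$. Therefore $z^*$, $V_\theta$ and $d_\theta$ are Lipschitz, and so is $\nabla J$ by (1).

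For (2), let $\bar H(s,w)$ be the conditional mean of $H$ given $s$, and put $u(\cdot,w)=Z_\theta\bar H(\cdot,w)$. Then $u$ is bounded and Lipschitz in $w$, and $u-P_\theta u=\bar H$. Take $u_k=u(s_k,w_k)$ and $\zeta_k=H(\xi_k,w_k)+u(s_{k+1},w_k)-u_k$. ∎

## Appendix B. Supporting lemmas

In the instances of Sections B.1 and B.2, all agents have the same reward, and only agent 1 has more than one action. We initialize $z_0=z^*(\theta_0)$, and $\varphi^\top\lambda_0$ equals the reward exactly. Consequently $\lambda^i_k=\lambda_0$ for all $k$, all critics coincide, and consensus has no effect. We drop the agent index.

### B.1 Error of critic

**The rotating instance.** Let $\mathcal S=\mathcal A=\mathbb Z_3$ and $s'=a$, and let $\mu_0$ be uniform. Use indicator features for states and for state-action pairs. Put $\vartheta_j=2\pi j/3$ and $x=\sigma\theta$, where $\sigma\in(0,1]$ is chosen below. Define
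$$r(s,a)=\tfrac{2}{\sqrt3}\sin(\vartheta_a-\vartheta_s)\in\{0,\pm1\},\qquad \pi_\theta(a|s)=\pi_a(x)=\tfrac13\big(1+\tfrac12\cos(x-\vartheta_a)\big).$$

The chain reaches $\mu_\theta=\pi(x)$ in one step, and $\pi_a\ge1/6$. The two blocks of $M_\theta$ therefore have quadratic forms at least $(1-\gamma)/6$ and $1/36$ on unit vectors. So the instance belongs to $\mathcal M$. Tabular TD with $\beta_k\le1$ preserves $\|\omega_k\|_\infty\le1/(1-\gamma)$, so the projection is inactive.

Let $\mathbf R$ be the antisymmetric reward matrix. Since $\pi^\top\mathbf R\pi=0$, the Bellman equation gives $\omega^*(\theta)=V_\theta=\mathbf R\pi(x)=:V(x)$. From $\sum_a\pi_a(x)e^{\mathrm i\vartheta_a}=e^{\mathrm ix}/4$ we obtain
$$V_s(x)=\frac{\sin(x-\vartheta_s)}{2\sqrt3},\qquad \|V\|^2=\|V'\|^2=\frac18,\qquad V\perp V',\qquad V''=-V,\qquad \pi^\top\mathbf R\pi'=\frac1{8\sqrt3},$$
where primes denote derivatives in $x$.

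For a critic $\omega=V(x)+e$, antisymmetry shows that the mean actor direction in the variable $x$ is
$$\sum_{s,a}\pi_s\pi'_a\,(r(s,a)+\gamma\omega_a-\omega_s)=c_\gamma+\gamma\langle\pi',e\rangle,\qquad c_\gamma:=\frac{1-\gamma}{8\sqrt3}.\tag{3}$$

Write $e_k=\omega_k-V(x_k)$ and $m_k=(\mathbb E\|e_k\|^2)^{1/2}$.

**Lemma 4 (lag).** *There are $\sigma,c_1\in(0,1]$, depending only on $\gamma$, such that the following holds for every schedule. For $1\le k_1<k_2\le K$ and $B^2=\sum_{k=k_1-1}^{k_2-1}\beta_k^2$,*
$$c_1\sum_{k=k_1}^{k_2-1}\alpha_k\le m_{k_1}+m_{k_2}+\sum_{k=k_1}^{k_2-1}(\alpha_k+\beta_k)m_k+B+B^2.$$

*Proof.* In this proof, constants depend only on $\gamma$, and not on $\sigma$. The step size for $x$ is $\hat\alpha_k=\sigma^2\alpha_k$. Put $\delta_k=\hat\alpha_k+\beta_k$ and $w_k=(x_k,\omega_k)$, so that $\|w_{k+1}-w_k\|\le C\delta_k$.

Define the signed lag
$$\ell_k=-\langle\omega_k,V'(x_k)\rangle=-\langle e_k,V'(x_k)\rangle .$$
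It satisfies $|\mathbb E\ell_k|\le m_k$. Taylor expansion gives
$$\ell_{k+1}-\ell_k=-\langle\omega_{k+1}-\omega_k,V'(x_k)\rangle+\langle\omega_k,V(x_k)\rangle(x_{k+1}-x_k)+O(\delta_k^2).$$
Replacing $\omega_{k+1}$ by $\omega_k$ in the actor update costs another $O(\delta_k^2)$. Hence
$$\ell_{k+1}-\ell_k=\beta_kH_1(\xi_k,w_k)+\hat\alpha_kH_2(\xi_k,w_k)+O(\delta_k^2),$$
where $H_1,H_2$ are bounded and Lipschitz in $w$.

Let $\hat H_j(w)=\mathbb E_\theta H_j(\xi,w)$. The mean TD direction is linear in $e$, so $\hat H_1=O(\|e\|)$. By (3),
$$\hat H_2=\big(\tfrac18+\langle e,V\rangle\big)\big(c_\gamma+\gamma\langle\pi',e\rangle\big)=c_\gamma/8+O(\|e\|).$$

We next pass from the Markovian sample to the stationary mean. Given $\mathcal F_{k-1}$, the state $s_k=a_{k-1}$ has law $\pi(x_{k-1})$. Average first over $a_k$. Then replace $w_k$ by $w_{k-1}$, average over $s_k$, and replace $w_{k-1}$ by $w_k$ again. This gives
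$$\mathbb EH_j(\xi_k,w_k)=\mathbb E\hat H_j(w_k)+O(\delta_{k-1}).$$
Therefore
$$\mathbb E\ell_{k+1}-\mathbb E\ell_k\ge \frac{c_\gamma}{8}\hat\alpha_k-C\delta_km_k-C(\delta_k^2+\delta_k\delta_{k-1}).$$

Sum over $k_1\le k<k_2$, and expand the products in the last term. The two products containing $\hat\alpha_{k_1-1}$ are at most $\sigma^2\hat\alpha_{k_1}$ and $B$. For all others, use $pq\le p^2+q^2$ and $\hat\alpha_k^2\le\sigma^2\hat\alpha_k$. The last terms thus sum to at most
$$C\Big(\sigma^2\sum_{k=k_1}^{k_2-1}\hat\alpha_k+B+B^2\Big).$$
Choose $\sigma$ with $C\sigma^2\le c_\gamma/16$, and rearrange. ∎

**Remark 1 (unbiased state sampling).** Suppose instead that the critic samples from $\mu_{\theta_k}$ and the actor samples independently from $d_{\theta_k}$. Use states $(s,\tilde s)\in\mathbb Z_3^2$, with a uniform initial law and next state $(a,\text{uniform})$. Let the reward be $\frac12(r(s,a)+r(\tilde s,a))$, and let the critic features be the indicators of $\tilde s$ alone.

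Then $\omega^*(\theta)=V(x)/2$. The mean actor direction is $\frac\gamma2\pi^\top\mathbf R\pi'=\gamma/(16\sqrt3)$ for every critic. The proof of Lemma 4 applies with these values, and needs no shift of the time index. So the conclusion of Theorem 1 persists without any sampling mismatch.

**The coin instance.** There is one state. The action $a=\pm1$ is uniform for every $\theta$. Let $r=\varphi=a$ and $\phi=1$. Then $\omega^*=0$, and $v_k=\mathbb E\omega_k^2$ satisfies
$$v_{k+1}=(1-(1-\gamma)\beta_k)^2v_k+\beta_k^2\ \ge\ v_k-2\beta_kv_k+\beta_k^2\ \ge\ v_k+\tfrac12\beta_k^2-2v_k^2.\tag{4}$$

**Lemma 5 (noise).** *If $\sum_{k=j}^{l-1}v_k\le1/4$, then $\sum_{k=j}^{l-1}\beta_k^2\le4v_l$.*

*Proof.* Let $v^*=\max_{j\le k\le l}v_k$, so that $\sum_{k=j}^{l-1}v_k^2\le v^*/4$. Summing (4) from the maximizing index to $l$ gives $v^*\le v_l+v^*/2$. Summing from $j$ gives $\sum\beta_k^2\le2v_l+v^*\le4v_l$. ∎

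**Proof of Lemma 1.** Put $E_k=m_k^2+v_k$ and $S=\sum_{k<K}\min\{\alpha_k,h^3\}$. By hypothesis, $\sum_{k<K}E_k\le2K\epsilon_c$.

Split the indices greedily into consecutive blocks on which $\min\{\alpha_k,h^3\}$ sums to a number in $[2h,3h]$. The remainder sums to less than $2h$. Each block has at least $2h^{-2}$ indices. The blocks contain at least $S/(9h)-1$ disjoint triples of consecutive blocks.

Let $\varsigma=c_1/8$. We claim that $\sum E_k>\varsigma^2$ on each triple.

Suppose not. The first block, with its first index removed, contains an index $k_1$ with $E_{k_1}\le\varsigma^2h^2$. The third block contains an index $k_2$ with $E_{k_2}\le\varsigma^2h^2$. Lemma 5 on $[k_1-1,k_2)$ gives $B\le2\varsigma h$. Also $m_k\le\varsigma$ throughout the triple, and $\sum_{k_1\le k<k_2}\beta_km_k\le B\varsigma$ by Cauchy–Schwarz. Lemma 4 now yields
$$(c_1-\varsigma)\sum_{k=k_1}^{k_2-1}\alpha_k\le2\varsigma h+2\varsigma^2h+2\varsigma h+4\varsigma^2h^2\le10\varsigma h .$$
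The range of summation contains the middle block, so the left side is at least $14\varsigma h$. This is a contradiction.

Hence $2K\epsilon_c\ge\varsigma^2(S/(9h)-1)$, which proves the lemma. ∎

### B.2 Error of actor

Both instances in this section have one state. The action has a component $a=\pm1$, drawn with probability $(1+aF(\theta))/2$, where $|F|\le1/2$. Let $r=\varphi=a$ and $\phi=1$. Then $J=F/(1-\gamma)$ and $\varepsilon_{app}=\varepsilon_{sp}=0$.

Put $b_k=(1-\gamma)\omega_k$ and $\beta_k'=(1-\gamma)\beta_k$. We have $b_{k+1}=(1-\beta'_k)b_k+\beta_k'a_k\in[-1,1]$, so the projection is inactive. The actor's TD error is $a_k-b_{k+1}=(1-\beta_k')(a_k-b_k)$.

The component $a_k$ therefore contributes $t_k\nabla F(\theta_k)$ to the actor update, where
$$t_k=\alpha_k(1-\beta_k')\frac{1-a_kb_k}{1+a_kF(\theta_k)}\in[0,4\alpha_k],\qquad \mathbb E[t_k\mid\mathcal F_k]=\bar t_k:=\alpha_k(1-\beta'_k).\tag{5}$$
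The sequence $\bar t_k$ is deterministic.

**Proof of Lemma 2(a).**

*Construction.* Put $c_0=1/32$ and $g^2=4\epsilon_a/c_0^2\le1$. Fix three smooth functions:

- $\Phi$ is the identity on $[-1,1]$, has zero derivative outside $[-2,2]$, and satisfies $|\Phi|\le2$.
- $\chi$ equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$, with $0\le\chi'\le1/2$.
- $\Psi$ has period $4$, satisfies $|\Psi|\le1$ and $|\Psi'|\le1$, and has $\Psi'=-1$ on $[0,1]$.

Let $\theta=(x,y)\in\mathbb R\times\mathbb R^{K^2}$, $\theta_0=0$ and $q=\|y\|^2$. Define
$$F(x,y)=c_0\Big[\Phi(gx)+g^2\chi(q/g^2)\,\Psi(x/g)-\Phi(q)\Big].$$
Then $|F|\le1/2$. The middle term has the form $g^2\Xi(\theta/g)$, where $\Xi$ has bounded first and second derivatives. Hence $\nabla F$ and $\nabla^2F$ are bounded by absolute constants.

The full action is $(a,j,o)$, where $(j,o)$ is independent of $a$. The index $j$ is uniform on $\{1,\dots,K^2\}$. Given $j$, the sign $o=\pm1$ has probability $(1+o\sigma_0\sin y_j)/2$, where $\sigma_0=\sqrt{c_0}/3$. The score is bounded and Lipschitz with absolute constants, so the instance belongs to $\mathcal M$.

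Consider the region $\Omega=\{0\le x\le1/g,\ q\le1\}$. On $\Omega$,
$$\partial_xF=c_0g\,(1+\chi\Psi'),\qquad \nabla_yF=-2c_0(1-\chi'\Psi)\,y,\qquad 1-\chi'\Psi\in[\tfrac12,\tfrac32].$$
If $q\le g^2$, then $\partial_xF=c_0g$. Otherwise $\|\nabla_yF\|\ge c_0g$. Thus $\|\nabla J\|\ge c_0g$ throughout $\Omega$.

With probability at least $1/2$, the indices $j_0,\dots,j_{K-1}$ are distinct. The rest of the argument is deterministic on this event.

*Step 1: the evolution of $q$.* Suppose that the iterates up to time $k$ lie in $\Omega$. Since $\nabla_yF$ is parallel to $y$, coordinates not yet selected are zero. The score of $(j_k,o_k)$ therefore adds a vector orthogonal to $y_k$, of norm $\sigma_0t_k(1+a_kF(\theta_k))$. Using $t_k\le4$, we get
$$(1-6c_0t_k)q_k+\frac{c_0}{36}t_k^2\ \le\ q_{k+1}\ \le\ (1-c_0t_k)q_k+c_0t_k .$$
In particular $q_{k+1}\le1$.

Put $Q_k=q_k+g^2$, $U_k=g^2/Q_k\in(0,1]$ and $L=36(1+6c_0)/c_0$. There are two cases.

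- If $t_k\ge LQ_k$, then $Q_{k+1}\ge(1+t_k)Q_k$. Hence $U_k-U_{k+1}\ge t_kU_k/5$.
- If $t_k<LQ_k$, then $t_kU_k\le\min\{t_k,Lg^2\}$. Also $Q_{k+1}\ge(1-6c_0t_k)Q_k$ and $6c_0t_k\le3/4$, so $U_{k+1}-U_k\le t_kU_k$.

In both cases $t_kU_k\le5(U_k-U_{k+1})+6\min\{t_k,Lg^2\}$. Summing gives
$$\sum_{l\le k}t_lU_l\le5+6L\sum_{l<K}\min\{\alpha_l,g^2\}.\tag{6}$$

*Step 2: the evolution of $x$.* The variable $X_k=x_k/g$ increases by $c_0t_k(1+\chi\Psi')\in[0,1/4]$. Call the intervals $[4p,4p+1]$, for integers $p\ge0$, *barriers*.

A step that starts in a barrier has length $c_0t_k(1-\chi)$. This is zero unless $q_k<4g^2$, in which case $U_k>1/5$. So the length is at most $\frac5{32}t_kU_k$.

The first iterate in a barrier lies within $1/4$ of its left end. Crossing the barrier therefore consumes at least $4$ of the sum in (6). Different barriers consume disjoint terms, and the barriers have period $4$. It follows that
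$$X_{k+1}\le1+\sum_{l\le k}t_lU_l\le6+6L\sum_{l<K}\min\{\alpha_l,g^2\}.$$

*Step 3: conclusion.* Suppose that the right side is at most $g^{-2}$. By induction, all iterates lie in $\Omega$ on our event. Then $\mathcal E^a_K\ge c_0^2g^2/2=2\epsilon_a$, contrary to the hypothesis.

The right side therefore exceeds $g^{-2}$. Since $g^2$ is a constant multiple of $\epsilon_a$, this proves (a) for small $\epsilon_a$. ∎

**Proof of Lemma 2(b).** Put $g^2=8\epsilon_a$, $D=1/(16g^2)$ and $l=\lfloor K/2\rfloor$. With a small enough $c$, the hypotheses give
$$\sum_k\alpha_k^2\le D^2/128,\qquad D\ge8+5\log K.$$
Suppose, for a contradiction, that $\sum_{k\ge l}\alpha_k\le D/4$.

Let $S_k=\sum_{j<k}t_j$ and $\bar S=\sum_{j<l}\bar t_j$. Define
$$g_0=g\sqrt{D/\max\{D,\bar S\}},\qquad \theta^\circ=g_0(\bar S-D)^+.$$
Use the two actions $a=\pm1$ and a scalar parameter with $\theta_0=0$. Set $F(0)=0$ and
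$$F'(\theta)=\min\{g,\ g_0+(\theta-\theta^\circ)^+\}\qquad\text{on } I=[0,\theta^\circ+3gD].$$
Outside $I$, let $F'$ decrease to zero at unit rate and then remain zero. Then $F'$ is $1$-Lipschitz and $|F|\le4g^2D+g^2/2\le1/2$. So the instance belongs to $\mathcal M$.

By (5), $S_l-\bar S$ is a sum of martingale differences, with variance at most $16\sum\alpha_k^2\le D^2/8$. By Chebyshev's inequality, $|S_l-\bar S|\le D/2$ with probability at least $1/2$. We work on this event, on which $S_K\le\bar S+3D/2$.

The iterates satisfy $\theta_{k+1}=\theta_k+t_kF'(\theta_k)$. Let $k^\circ$ be the first index with $S_k\ge(\bar S-D)^+$. Then $k^\circ\le l$, and $\theta_k=g_0S_k$ for $k\le k^\circ$. For $k\ge k^\circ$,
$$\theta^\circ\le\theta_k\le\theta^\circ+g\big(S_k-(\bar S-D)^+\big)\le\theta^\circ+\tfrac52gD.$$
Thus all iterates lie in $I$.

If $\bar S\le D$, then $F'=g$ on $I$. Otherwise $S_l-S_{k^\circ}\ge D/2-4$, and for $k\ge k^\circ$,
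$$F'(\theta_{k+1})=\min\{g,(1+t_k)F'(\theta_k)\}.$$
We have $1+t_k\ge e^{t_k/5}$ and $g/g_0\le\sqrt K\le e^{(D/2-4)/5}$. Hence $F'(\theta_l)=g$.

In either case $F'(\theta_k)=g$ for all $l\le k<K$. This gives $\mathcal E^a_K\ge g^2/4=2\epsilon_a$, a contradiction. ∎

### B.3 Consensus, tracking and ascent

We now consider any instance in $\mathcal M$, run with a schedule from Section 3.2 and with $K_c\le\alpha^{-1/6}$. Constants in this section do not depend on $\tau\in(0,1]$ unless indicated. We take $\alpha$ small in terms of $\tau$.

Let $\bar z_k$ be the mean of the $z^i_k$. Put $e_k=\bar z_k-z^*(\theta_k)$ and $w_k=(\theta_k,\bar z_k)$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Consensus error.** Each $\tilde z^i_k$ lies in $\mathcal Z$, so $\|z^i_{k+1}-\tilde z^i_k\|\le C\beta_k$. Each consensus step contracts the disagreement by $\nu$. Since the agents start together,
$$\|z^i_k-\bar z_k\|\le C\beta\sum_{t\ge0}\nu^{\lfloor t/K_c\rfloor}\le CK_c\beta\le C\sqrt\alpha.\tag{7}$$

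**Mean recursion.** The matrix $M(\xi_k)$ is common to all agents, and $W$ preserves means. Therefore
$$\bar z_{k+1}=\bar z_k-\beta_kM_{\theta_k}e_k+\beta_kH(\xi_k,w_k)+p_k.\tag{8}$$
Here $H(\xi,w)=\mathbf b(\xi)-M(\xi)z+M_\theta(z-z^*(\theta))$ has stationary mean zero. The vector $p_k$ is the mean of the projection corrections $p^i_k$, each of norm $O(\beta_k)$.

The point $z^*(\theta_k)$ is at distance at least $R/2$ from the complement of $\mathcal Z$. By (7), all corrections vanish when $\|e_k\|\le R/4$. The projection inequality gives $\langle p^i_k,z^i_{k+1}-z^*(\theta_k)\rangle\le0$, and $z^i_{k+1}-z^*(\theta_k)=e_k+O(\sqrt\alpha)$. Consequently
$$\|p_k\|\le C\beta_k\min\{1,\|e_k\|^2\},\qquad\langle p_k,e_k\rangle\le C\beta_k\sqrt\alpha\,\|e_k\|^2.\tag{9}$$

**Lemma 6 (tracking).** *Consider a phase that starts at $k_0$ and has critic step size $\varsigma\in\{\beta,\alpha\}$. For $j=1,2$, and for $t$ up to the length of the phase,*
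$$\mathbb E\|e_{k_0+t}\|^{2j}\le C\big(e^{-\Lambda\varsigma t/2}\,\mathbb E\|e_{k_0}\|^{2j}+\varsigma^j\big).$$
*Moreover, $\mathbb E\|e_k\|^{2j}\le C\beta^j$ for all $k\ge n$.*

*Proof.* In either phase the actor step size is at most $\varsigma^{3/2}$. So $z^*(\theta_k)$ moves by $O(\varsigma^{3/2})$ per iteration. Insert (2) into (8), and put $\hat e_k=e_k+\varsigma u_k$. Then
$$\hat e_{k+1}=\hat e_k-\varsigma M_{\theta_k}\hat e_k+\varsigma\zeta_k+p_k+O(\varsigma^{3/2}).$$

Let $Y_k=\|\hat e_k\|^2$. Expand the square, and use Assumption 2, (9) and $C\varsigma^{3/2}\sqrt{Y_k}\le\frac\Lambda2\varsigma Y_k+C'\varsigma^2$. For small $\alpha$ this gives
$$Y_{k+1}\le(1-\Lambda\varsigma)Y_k+2\varsigma\langle\hat e_k,\zeta_k\rangle+C\varsigma^2.$$
Taking expectations and iterating proves the case $j=1$.

Both sides of the last inequality are nonnegative, so we may square it:
$$\mathbb E[Y_{k+1}^2\mid\mathcal F_k]\le\big((1-\Lambda\varsigma)Y_k+C\varsigma^2\big)^2+C\varsigma^2Y_k\le(1-\Lambda\varsigma/2)Y_k^2+C\varsigma^3.$$
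Iterating proves the case $j=2$.

Finally, $e_k$ is always bounded, and $e^{-\Lambda\beta n/2}\le\beta^2$ for small $\alpha$. Hence $\mathbb E\|e_k\|^{2j}\le C\beta^j$ at the end of every active phase. Applying the first claim to the following rest phase and to the next active phase proves the second claim. ∎

**Lemma 7 (ascent).** *Let $\tau$ be a sufficiently small constant. Consider a cycle, other than the first, that starts at $k_0$. Put $G=\|\nabla J(\theta_{k_0})\|_{L^2}$ and $\bar\varepsilon=\alpha+\varepsilon_{app}+\varepsilon_{sp}$. Then*
$$\mathbb E[J(\theta_{k_0+n})-J(\theta_{k_0})]\ge\tfrac12(1-\gamma)\tau G^2-C\bar\varepsilon/\tau.$$
*Every iterate in the cycle satisfies $\mathbb E\|\nabla J(\theta_k)\|^2\le C(G^2+\bar\varepsilon)$.*

*Proof.* If all agents use the same $z$, the stationary mean of the actor direction is linear in $z$. Write it as $A_\theta z$, and put $f(\theta)=A_\theta z^*(\theta)$. By Lemma 3, $A_\theta$ and $f$ are bounded and Lipschitz.

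In (1), first replace $d_\theta$ by $\mu_\theta$. Then replace $V_\theta$ and $\bar r$ by their approximations. Since $s'$ also has law $\mu_\theta$, this shows that
$$\|f(\theta)-(1-\gamma)\nabla J(\theta)\|\le C\sqrt{\varepsilon_{app}+\varepsilon_{sp}}.\tag{10}$$

For $t\le n$, let $\Delta_t=\theta_{k_0+t}-\theta_{k_0}$, and let $D=\max_{t\le n}\|\Delta_t\|_{L^2}$. All sums below run over $k_0\le k<k_0+t$. We write $O_2$ for bounds in $L^2$, and we use $\tau\le n\alpha\le2\tau$.

By (2), any centered function $H'$ as in Lemma 3 satisfies
$$\alpha\Big\|\sum H'(\xi_k,w_k)\Big\|_{L^2}\le C\alpha(\sqrt n+1+n\beta)\le C\sqrt\alpha.\tag{11}$$
Each agent uses $z^i_{k+1}=\bar z_k+O(\sqrt\alpha)$ in its actor update. Together with (11), this gives
$$\Delta_t=\alpha\sum\big(f(\theta_k)+A_{\theta_k}e_k\big)+O_2(\sqrt\alpha).$$

Let $\tilde A=A_{\theta_{k_0}}M_{\theta_{k_0}}^{-1}$, which is bounded. We have $A_{\theta_k}=\tilde AM_{\theta_k}+O(\|\Delta_{k-k_0}\|)$, and $e_k$ is bounded. Hence
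$$\Delta_t=t\alpha f(\theta_{k_0})+\tilde A\,\alpha\sum M_{\theta_k}e_k+O_2(\tau D+\sqrt\alpha).\tag{12}$$

Summing (8) gives
$$\alpha\sum M_{\theta_k}e_k=\frac\alpha\beta\big(\bar z_{k_0}-\bar z_{k_0+t}\big)+\frac\alpha\beta\sum p_k+\alpha\sum H(\xi_k,w_k).$$
We bound the three terms in $L^2$.

- By Lemma 6 and the Lipschitz property of $z^*$, the first is at most $C\alpha^{1/3}(D+\sqrt\beta)\le C(\tau D+\sqrt\alpha)$.
- By (9) and the fourth-moment bound, $\|p_k\|_{L^2}\le C\beta^2$. So the second is at most $C\beta\le C\sqrt\alpha$.
- By (11), the third is at most $C\sqrt\alpha$.

Substituting these bounds and (10) into (12) yields
$$\big\|\Delta_t-t\alpha(1-\gamma)\nabla J(\theta_{k_0})\big\|_{L^2}\le C(\tau D+\sqrt{\bar\varepsilon}).\tag{13}$$
For small $\tau$, this implies $D\le C(\tau G+\sqrt{\bar\varepsilon})$. Since $\nabla J$ is Lipschitz and the actor is fixed during the rest phase, the second claim follows.

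Smoothness of $J$ and (13) give
$$\begin{aligned}\mathbb E[J(\theta_{k_0+n})-J(\theta_{k_0})]&\ge(1-\gamma)\tau G^2-CG(\tau D+\sqrt{\bar\varepsilon})-CD^2\\&\ge\big((1-\gamma)\tau-C\tau^2\big)G^2-CG\sqrt{\bar\varepsilon}-C\bar\varepsilon.\end{aligned}$$
Choose $\tau$ small and apply Young's inequality to obtain the first claim. ∎

## Appendix C. Proof of main results

### C.1 Proof of Theorem 1

Use the rotating instance, and apply Lemma 4 with $k_1=1$ and $k_2=K$. The numbers $m_k$ are bounded, and
$$B+B^2\le1+2\Gamma^2\sum_k\alpha_k^2=o\Big(\sum_k\alpha_k\Big).$$
Dividing by $\sum_k\alpha_k$ gives
$$c_1\le(1+\Gamma)\frac{\sum_k\alpha_km_k}{\sum_k\alpha_k}+o(1).$$
Jensen's inequality completes the proof, with $c=c_1^2$. ∎

### C.2 Proof of Proposition 1

Fix $\tau$ as in Lemma 7, and sum its first inequality over cycles $2,\dots,T$. The objective is bounded, so the sum of $G^2$ over these cycles is at most $C(1+T\bar\varepsilon)$. The first cycle contributes $O(1/T)$ to $\mathcal E_K^a$. The second claim of Lemma 7 now gives the actor bound.

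For the critic, Lemma 6 bounds the sum of $\mathbb E\|e_k\|^2$ over each phase.

- The first active phase contributes at most $C(1/\beta+n\beta)\le C\alpha^{-2/3}$.
- Each later active phase contributes at most $Cn\beta\le C\alpha^{-1/3}$.
- Each rest phase contributes at most $C(\beta/\alpha+n'\alpha)=C(\alpha^{-1/3}+n'\alpha)$.

Since $T\ge\alpha^{-1/3}$, the total is at most $CT(\alpha^{-1/3}+n'\alpha)$. Divide by $K=T(n+n')$, and add the squared consensus error, which is $O(\alpha)$ by (7). ∎

### C.3 Proof of Theorem 2

**Upper bounds.** Let $c'$ be a small constant, and take $T=\lceil1/(c'\epsilon_a)\rceil$.

For $K_{\rm mon}$, choose $\alpha=c'\min\{\epsilon_a,\epsilon_c^{3/2}\}$ and $n'=0$. The step sizes are constant, and
$$K=Tn=O(\epsilon_a^{-2}+\epsilon_a^{-1}\epsilon_c^{-3/2}).$$

For $K_{\rm any}$, choose $\alpha=c'\epsilon_a$ and $n'=\lceil\alpha^{-1/3}/(c'\epsilon_c)\rceil$. Then
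$$K=T(n+n')=O(\epsilon_a^{-2}+\epsilon_a^{-4/3}\epsilon_c^{-1}).$$

In both cases $\epsilon_a\le\epsilon_c$ ensures that $T\ge\alpha^{-1/3}$ and $\alpha\le c'\epsilon_c$. Proposition 1 shows that both schedules are accurate.

**Lower bound for unrestricted schedules.** By Lemma 2(a), and by Lemma 1 with $h=\epsilon_a^{1/3}$, an accurate schedule satisfies
$$\frac c{\epsilon_a}\le\sum_{k<K}\min\{\alpha_k,\epsilon_a\}\le\min\big\{K\epsilon_a,\ C\epsilon_a^{1/3}(K\epsilon_c+1)\big\}.$$
For small $\epsilon_a$, this gives both $K\ge c\,\epsilon_a^{-2}$ and $K\ge c\,\epsilon_a^{-4/3}\epsilon_c^{-1}$.

**Lower bound for nonincreasing actor steps.** The bound $K\ge c\,\epsilon_a^{-2}$ has just been proved. For the other term, we may assume that $K\le\epsilon_a^{-1}\epsilon_c^{-3/2}$, since otherwise there is nothing to prove. In particular $K\le\epsilon_a^{-5/2}$.

Lemma 1 with $h=1$ gives
$$\sum_k\alpha_k^2\le\sum_k\alpha_k\le C(K\epsilon_c+1)\le C\epsilon_a^{-3/2}.$$
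So the hypotheses of Lemma 2(b) hold for small $\epsilon_a$. With $l=\lfloor K/2\rfloor$, that lemma and monotonicity give $K\alpha_l\ge c/\epsilon_a$.

Now apply Lemma 1 with $h^3=\alpha_l$. At least $K/2$ of the step sizes are at least $\alpha_l$, so
$$K\alpha_l^{2/3}\le C(K\epsilon_c+1).$$
The left side is at least $K\alpha_l\ge c/\epsilon_a$, so the additive constant can be absorbed. Hence $\alpha_l\le C\epsilon_c^{3/2}$, and therefore
$$K\ge\frac{c}{\epsilon_a\alpha_l}\ge c\,\epsilon_a^{-1}\epsilon_c^{-3/2}.\qquad∎$$
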